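# Minimax Inverse Filtering without Knowledge of the Forward Filter

Claude

*Autonomous unpublished manuscript*

**Abstract.** An inverse filter lets a target estimate an adversary's estimate of it from the adversary's noisy actions. Experiments with inverse cubature and quadrature Kalman filters suggest that the adversary's forward filter need not be known exactly, and that inverse filtering can be more accurate than forward filtering. We find the exact law behind both observations. Given bounds on the adversary's information rate, Bayes error and excess error, we determine the worst-case mean-squared error of inverse filtering over arbitrary non-linear dynamics, sensors and forward filters. We construct an explicit filter that guarantees this value at every horizon without using the adversary's sensor model or forward filter. No stability assumption is needed. A defender who knows the whole system can do no better in the worst case. When both agents have identical sensors and the adversary is Bayes-optimal, the inverse error is at most $(\sqrt5-1)/2$ times the error of the adversary's Kalman-type measurement update, and this constant is sharp.

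## I. Introduction

In inverse cognition, an *attacker*, such as a cognitive radar, tracks a *defender* and acts on its estimate. The defender knows its own state, observes the actions in noise, and tries to recover that estimate.

Krishnamurthy and Rangaswamy [2] derived the Bayesian solution and the inverse Kalman filter (KF). Singh, Mishra and Chattopadhyay developed inverse extended [3], unscented [4], cubature and quadrature [1], and particle [5] filters. These constructions simulate a specified forward filter fed by a specified sensor. Unknown models have been handled by identification in finite-state systems [7] and by kernel learning [1], [6]. The guarantees collected in [6] concern error boundedness under conditions on linearization matrices, conservative covariances, and particle convergence for a known forward filter.

The experiments in [1] raise two further questions. Inverse filters built for the wrong forward filter still perform well, so how much is knowledge of the attacker worth? With comparable sensors on both sides, the inverse filter can beat the forward filter, as [2] also shows in a static scalar example. Is there a general law relating their errors?

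**Contributions:** We answer both questions exactly in the minimax sense. Normalize the action noise to unit variance. Suppose that, per step and per action coordinate, the attacker acquires at most $I$ nats, has Bayes error at most $C$, and exceeds its Bayes error by at most $\delta$. Put $\beta=e^{2I}-1$. We prove that the minimax inverse error is the root $J\in(0,1)$ of

$$
J(J+\beta)=(1-J)\big(\sqrt{\beta C}+\sqrt{\delta J}\big)^2, \tag{1}
$$

except in an explicit range where a memoryless estimator is minimax. One filter achieves this bound against all such attackers, including cubature and quadrature KFs and radars that adapt their sensors. It uses only the defender's own dynamics, the action map and these three numbers. We also remove the need to know the numbers in advance for bounded actions, and derive the golden-ratio law for identical sensors.

The construction draws on known ideas. Our update is a form of exponentiated gradient [9], combined with a dynamical model as in [10]. Revealing a Gaussian observation gradually is standard in information–estimation theory [11], [12] and stochastic localization [13]. Charging errors to acquired information resembles the information ratio [14] and its link with mirror descent [15]. No and Weissman [8] characterize minimax filtering *regret* through a least favorable prior. To our knowledge, neither (1) nor a minimax-optimal inverse filter has appeared before.

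Section II states the model and Section III constructs the filter. Section IV proves the matching bounds. Section V treats identical sensors, and Section VI concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\mathsf I(\cdot\,;\cdot\mid\cdot)$ is conditional mutual information, and $x_{1:k}=(x_1,\dots,x_k)$. A dot denotes differentiation in an auxiliary time $t\in[0,1]$. For horizon $n$ and action dimension $d$, we write

$$\overline{\mathbb E}\,\xi=\frac1{nd}\sum_{k=1}^n\mathbb E\,\xi_k .$$

## II. System Model

The model in [1] is

$$
x_{k+1}=f(x_k)+w_k,\qquad y_k=h(x_k)+v_k,\qquad a_k=g(\hat x_k)+\epsilon_k, \tag{2}
$$

with independent Gaussian noises. The forward filter computes $\hat x_k$ from $y_{1:k}$. We whiten the action noise, so that $\epsilon_k$ is standard Gaussian in $\mathbb R^d$.

Our results hold in the following larger model, with states and measurements in standard Borel spaces. At step $k$:

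1. The state $x_k$ is drawn from a kernel $p_k(\cdot\mid x_{1:k-1},a_{1:k-1})$. The defender may thus maneuver in response to the actions.
2. The measurement $y_k$ is drawn from an arbitrary kernel given $(x_{1:k},y_{1:k-1},a_{1:k-1})$. Any private randomness of the attacker is included in $y_k$.
3. The attacker chooses an action $s_k\in\mathbb R^d$ measurable with respect to $\mathcal F_k=\sigma(y_{1:k},a_{1:k-1})$. The defender observes $a_k=s_k+\epsilon_k$, with $\epsilon_k$ independent of all preceding variables.

In (2), $s_k=g(\hat x_k)$. The defender knows the kernels $p_k$ and the measurable map $g$. Put

$$\phi_k=g(x_k),\qquad u_k=\mathbb E[\phi_k\mid\mathcal F_k].$$

For a fixed action sequence $a$, let $\mu_k^a$ be the law of $x_{1:k}$ obtained by composing $p_1,\dots,p_k$.

**Definition 1** (Attacker's profile). The information rate, Bayes error and excess error are

$$
I'=\frac1{nd}\sum_{k=1}^n\mathsf I(x_{1:k};y_k\mid y_{1:k-1},a_{1:k-1}),\qquad
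C'=\overline{\mathbb E}\|\phi-u\|^2,\qquad
\delta'=\overline{\mathbb E}\|s-u\|^2 .
$$

By orthogonality, the attacker's actual error is $\overline{\mathbb E}\|s-\phi\|^2=C'+\delta'$. In (2), $I'=\mathsf I(x_{1:n};y_{1:n})/(nd)$.

We call a system *admissible* if the following conditions hold.

**C1.** $\int e^{\lambda\|g(x_k)\|}\,d\mu_k^a<\infty$ for all $\lambda>0$, $k$ and $a$.

**C2.** $I'<\infty$, and all $\phi_k$ and $s_k$ are square integrable.

Condition C1 holds whenever $g$ is bounded. It also holds in (2) if $f$ and $g$ have linear growth and the initial state is Gaussian.

An inverse filter computes $\hat s_k$ from $(x_{1:k},a_{1:k})$, possibly with independent randomization. Its risk is

$$\mathcal R=\overline{\mathbb E}\|s-\hat s\|^2 .$$

**Remark 1** (State estimates). Suppose that $\|g(x)-g(x')\|\ge\lambda\|x-x'\|$ in (2), with $\lambda>0$. By Kirszbraun's theorem, $g^{-1}$ extends to a $1/\lambda$-Lipschitz map on $\mathbb R^d$. Applying it to $\hat s_k$ estimates $\hat x_k$ with risk at most $\mathcal R/\lambda^2$. We make no claim about state components that $g$ discards.

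## III. Inverse Filter Model

### A. Design constants

Fix a *design* $(I,C,\delta)$ with $I,C>0$ and $\delta\ge0$. Put $\beta=e^{2I}-1$ and $S=C+\delta$. Equation (1) is equivalent to

$$
\frac{J+\beta}{1-J}=\Big(\sqrt{\beta C/J}+\sqrt\delta\Big)^2 . \tag{3}
$$

On $(0,1)$, the left side increases to infinity and the right side decreases from infinity. Hence the root $J$ is unique. Call the design *regular* if

$$\beta\delta(1+S)<CS, \tag{4}$$

and define

$$
\mathcal J(I,C,\delta)=
\begin{cases}
J&\text{for a regular design},\\
S/(1+S)&\text{otherwise}.
\end{cases}
$$

Set $\sigma=\sqrt{\beta C/J}$. Regularity is equivalent to $\sigma\sqrt\delta<C$. This is immediate for $\delta=0$. For $\delta>0$, the latter inequality says that $J>J^\circ:=\beta\delta/C$. When $J^\circ<1$, the two sides of (3) at $J^\circ$ are $J^\circ S/(\delta(1-J^\circ))$ and $S^2/\delta$. Thus $J>J^\circ$ exactly when $J^\circ<S/(1+S)$, which is (4). Equality in (4) gives $J=S/(1+S)$, so $\mathcal J$ is continuous.

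Define $\gamma=\sigma/(\sigma+\sqrt\delta)$, $V_0=(\sigma+\sqrt\delta)^2$, and

$$
V_t=\frac{V_0}{1+tV_0},\quad N_t=\gamma^2V_t+C,\quad
J_t=\frac{CV_t}{N_t},\quad \kappa_t=\frac{\gamma V_t}{N_t},\quad l_t=(1-\gamma)V_t .
$$

We have $N_0=C(J+\beta)/J$. By (3), $V_0=(J+\beta)/(1-J)$ and $V_1=(J+\beta)/(1+\beta)$. Since $1/J_t=1/V_t+\gamma^2/C$, it follows that

$$
\dot V_t=-V_t^2,\qquad \frac1{J_t}=\frac1J-(1-t),\qquad \frac{N_0}{N_1}=1+\beta . \tag{5}
$$

For a regular design, $0<\kappa_1\le\kappa_t\le\kappa_0<1$.

### B. Minimax inverse filter

For a non-regular design, the filter is memoryless:

$$\hat s_k=\phi_k+\frac{S}{1+S}(a_k-\phi_k). \tag{6}$$

For a regular design, the defender tracks *its own trajectory* from the actions alone, as an onlooker would. It then combines this track with its true state.

Draw independent standard Brownian bridges $B_k$ in $\mathbb R^d$, independent of the system, and set $A_{k,t}=ta_k+B_{k,t}$. Then

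$$A_{k,t}=ts_k+W_{k,t},\qquad W_{k,t}=t\epsilon_k+B_{k,t}.$$

Here $W_k$ is a standard Brownian motion independent of $\mathcal H_k=\sigma(x_{1:k},y_{1:k},A_{1:k-1})$.

The filter maintains a probability measure $q_{k,t}$ on trajectories $\xi_{1:k}$. We drop the index $k$ from the other processes within a step.

*Time update:* Set $q_{1,0}=p_1$ and, for $k>1$,

$$q_{k,0}(d\xi_{1:k})=q_{k-1,1}(d\xi_{1:k-1})\,p_k(d\xi_k\mid\xi_{1:k-1},a_{1:k-1}).$$

*Measurement update:* Put $\tau_t=\int_0^t\kappa_r^2\,dr$. Starting from $\theta_0=c_0=0$, solve

$$
\begin{aligned}
q_{k,t}(d\xi)&\propto\exp\Big(\theta_t^Tg(\xi_k)-\tfrac12\tau_t\|g(\xi_k)\|^2\Big)\,q_{k,0}(d\xi),\\
b_t&=\int g(\xi_k)\,q_{k,t}(d\xi),\\
d\theta_t&=\kappa_t\big(dA_t-(b_t+c_t)\,dt\big)+\kappa_t^2b_t\,dt,\\
dc_t&=l_t\big(dA_t-(b_t+c_t)\,dt\big).
\end{aligned} \tag{7}
$$

Thus $b_t$ tracks the Bayes estimate $u_k$, and $c_t$ tracks the attacker's deviation from it.

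*Output:* With $m_t=b_t+c_t+\kappa_t(\phi_k-b_t)$, return

$$
\hat s_k=\int_0^1\frac{\omega_tJ_t^2}{\Omega}\Big[\frac J{J_t}m_t+J(A_1-A_t)\Big]dt,
\qquad \Omega=\int_0^1\omega_tJ_t^2\,dt. \tag{8}
$$

The positive deterministic weight $\omega_t$ is given by

$$
\alpha=\frac1\gamma-1,\quad \eta_t=(1-t)V_1,\quad \pi_t=\frac{\kappa_t}{1-\kappa_t},\quad
\omega_t=\frac{\kappa_t(2-\kappa_t+\alpha)+\alpha\eta_t\pi_t}{(1-\kappa_t)(1-\kappa_t+\alpha)} . \tag{9}
$$

**Remark 2** (Differences from earlier inverse filters). The sensor and the forward recursion appear nowhere in (7)–(9). For Markov dynamics, only the marginal law of the current state is needed, as in an ordinary forward filter. For a finite chain this is one probability vector, whereas the support of the exact inverse filter can grow exponentially in time [2].

**Remark 3** (Linear dynamics). Suppose that $x_{k+1}=Fx_k+w_k$ is Gaussian and $g(x)=Gx$. The current marginal is then Gaussian, with mean $\bar x_t$ and covariance $\Pi_t$ satisfying

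$$
d\bar x_t=\kappa_t\Pi_tG^T\big(dA_t-(G\bar x_t+c_t)\,dt\big),\qquad
\dot\Pi_t=-\kappa_t^2\Pi_tG^TG\Pi_t .
$$

The time update is the usual Kalman prediction. The output is affine in the bridges, so by Jensen's inequality setting them to zero cannot increase the risk. The resulting filter is deterministic and affine, however non-linear the attacker's sensor and filter may be.

## IV. Performance Analyses

The main idea is that an onlooker cannot learn more about the trajectory than the attacker has learned. We turn this constraint into a risk bound, and then construct a system for which the bound is tight.

### A. Information bound

Within step $k$, put

$$z_t=u_k-b_t,\qquad D_t=s_k-u_k-c_t .$$

Then

$$D_0=s_k-u_k,\qquad dD_t=-l_t\big((z_t+D_t)\,dt+dW_t\big). \tag{10}$$

The pair $(B_{1:k-1},W_k)$ is independent of $(x_{1:k},y_{1:k},a_{1:k-1})$. Therefore

$$\mathbb E\big[\phi_k-u_k\mid y_{1:k},A_{1:k-1},(A_{k,r})_{r\le t}\big]=0. \tag{11}$$

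Both $z_t$ and $D_t$ are functions of these conditioning variables.

**Proposition 1.** *For a regular design and an admissible system, (7) almost surely has a unique solution on $[0,1]$ at every step, and $\mathbb E\int_0^1(\|z_t\|^2+\|D_t\|^2)\,dt<\infty$. Moreover,*

$$
\int_0^1\iota_t\,dt\le2I',\qquad\text{where}\quad
\iota_t=\overline{\mathbb E}\big[\kappa_t(2-\kappa_t)\|z_t\|^2+2\kappa_tz_t^TD_t\big]-\kappa_t^2C'. \tag{12}
$$

*Proof.* First consider any probability measure on trajectories that is computed from $A_{1:k}$ and has density $e^\Lambda$ with respect to $\mu_k^a$. We claim that, whenever $\Lambda(x_{1:k})$ is integrable,

$$\mathbb E\,\Lambda(x_{1:k})\le ndI'. \tag{13}$$

Form a reference system by replacing each sensor kernel with the conditional law of $y_j$ given $(y_{1:j-1},a_{1:j-1})$. By the chain rule, the relative entropy of the true system from the reference system, up to step $k$, is

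$$\sum_{j\le k}\mathsf I(x_{1:j};y_j\mid y_{1:j-1},a_{1:j-1})\le ndI'.$$

In the reference system, the measurements and actions have their original joint law and evolve without reference to the state. Hence $x_{1:k}$ has conditional law $\mu_k^a$ given $A_{1:k}$, and $\mathbb E_{\rm ref}\,e^\Lambda=1$. The inequality $\mathbb E_P\Lambda\le D_{\rm KL}(P\|Q)+\log\mathbb E_Qe^\Lambda$ proves (13).

We now argue by induction on $k$. Each earlier measurement update multiplies the measure by a bounded function of the trajectory, because $\tau_1>0$. By C1, the function

$$\Psi(t,\theta)=\log\int e^{\theta^Tg(\xi_k)-\tau_t\|g(\xi_k)\|^2/2}\,q_{k,0}(d\xi)$$

is therefore finite and smooth. It satisfies

$$\nabla\Psi=b,\qquad \partial_t\Psi+\tfrac12\kappa^2\operatorname{tr}\nabla^2\Psi=-\tfrac12\kappa^2\|b\|^2 .$$

Thus (7) has locally Lipschitz coefficients and a unique solution up to explosion. While $\int\|b_t\|^2dt$ stays bounded, the linear equations for $c$ and $\theta$ keep their paths bounded. Explosion therefore requires this integral to diverge.

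Let $\lambda_{k,t}$ be $\log(dq_{k,t}/dq_{k,0})$ evaluated at the true trajectory. Itô's formula gives

$$
d\lambda_{k,t}=\kappa_t(\phi_k-b_t)^T\big((z_t+D_t)\,dt+dW_t\big)-\tfrac12\kappa_t^2\|\phi_k-b_t\|^2dt .
$$

Let $T_L$ be the first time that $\int_0^t\|b_r\|^2dr$ reaches $L$. The stochastic integral stopped at $T_L$ has mean zero. Writing $\phi_k-b_t=(\phi_k-u_k)+z_t$ and using (11), we obtain

$$
2\,\mathbb E\lambda_{k,t\wedge T_L}
=\mathbb E\int_0^{t\wedge T_L}\Big[\kappa(2-\kappa)\|z\|^2+2\kappa z^TD-\kappa^2\|\phi_k-u_k\|^2\Big]dr. \tag{14}
$$

Apply (13) to $q_{k,t\wedge T_L}$, for which $\Lambda=\sum_{j<k}\lambda_{j,1}+\lambda_{k,t\wedge T_L}$. The earlier terms are integrable by induction. Hence (14) is bounded above uniformly in $t$ and $L$.

Put $Z(t)=\mathbb E\int_0^{t\wedge T_L}\|z_r\|^2dr$, which is finite. Let $K$ denote constants independent of $t$ and $L$. Solving the linear equation (10) gives

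$$\mathbb E\big[1_{\{t\le T_L\}}\|D_t\|^2\big]\le K(1+Z(t)).$$

In (14), use $\kappa(2-\kappa)\ge\kappa_1$ and $2\kappa|z^TD|\le\frac{\kappa_1}2\|z\|^2+\frac2{\kappa_1}\|D\|^2$. This yields $Z(t)\le K+K\int_0^tZ(r)\,dr$. By Gronwall's inequality, $Z(1)$ is bounded uniformly in $L$.

Consequently $\mathbb P(T_L\le1)\le K/L$. There is no explosion, and $z$ and $D$ are square integrable. Thus $\lambda_{k,1}$ is integrable and (14) holds without stopping, which completes the induction. Summing (14) over $k$ and applying (13) to $q_{n,1}$ proves (12). ∎

### B. Risk bound

For a regular design, define

$$M_t=(1-\kappa_t)N_t=C-\gamma(1-\gamma)V_t>0.$$

Set $\nu_t=\eta_t/(\alpha M_t)$ if $\delta>0$, and $\nu_t=0$ if $\delta=0$. Note that $\nu_1=0$ and $1-\eta_t=V_1/V_t>0$. The weights (9) were chosen to make the following identity hold.

**Proposition 2.** *Let the design be regular with $\delta>0$, and put $\chi=\kappa(1-\eta)/(1-\kappa+\alpha)>0$. For all $t$ and all vectors $z,D$,*

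$$
\begin{aligned}
&\kappa(2-\kappa)\|z\|^2+2\kappa z^TD-\omega\|(1-\kappa)z+D\|^2\\
&\qquad-\dot\nu\|D\|^2+2\nu l\,D^T(z+D)=\frac\chi\alpha\|\alpha z-D\|^2 .
\end{aligned} \tag{15}
$$

*If $\delta=0$, the left side vanishes whenever $D=0$.*

*Proof.* For $\delta=0$, the claim is the relation $\omega(1-\kappa)^2=\kappa(2-\kappa)$.

Let $\delta>0$. Since $\pi=\gamma V/M$, we have $\nu l=\eta\pi$. Definition (9) gives

$$\omega(1-\kappa)-\kappa-\eta\pi=\chi,\qquad \kappa(2-\kappa)-\omega(1-\kappa)^2=\alpha\chi .$$

These match the coefficients of $z^TD$ and $\|z\|^2$. The coefficients of $\|D\|^2$ match if $\alpha\dot\nu=2\alpha\eta\pi-\alpha\omega-\chi$. The right side of this equation equals

$$
(1+2\alpha)\eta\pi+\kappa-\omega(1-\kappa+\alpha)
=-(1+\alpha)(1-\eta)\pi-\alpha\eta\pi^2 .
$$

Now $(1+\alpha)(1-\eta)\pi=V_1/M$ and $\alpha\pi^2=\gamma(1-\gamma)V^2/M^2=\dot M/M^2$. Since $\dot\eta=-V_1$, the last display is the derivative of $\eta/M=\alpha\nu$. ∎

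**Theorem 1.** *For every horizon and every admissible system with $I'\le I$, $C'\le C$ and $\delta'\le\delta$, the filter of Section III satisfies*

$$\mathcal R\le\mathcal J(I,C,\delta).$$

*For a regular design with $\delta>0$, every admissible system, whatever its profile, satisfies*

$$
\mathcal R\le J+\frac{J^2}\Omega\Big[2(I'-I)+(C'-C)\int_0^1(1+\omega_t)\kappa_t^2\,dt+\nu_0(\delta'-\delta)\Big]. \tag{16}
$$

*Proof.* For a non-regular design, (6) has risk $(C'+\delta'+S^2)/(1+S)^2\le S/(1+S)$.

Let the design be regular. It suffices to prove (16) when either $\delta>0$ or $\delta=\delta'=0$. In the second case, $D\equiv0$.

Define $e_t=\overline{\mathbb E}\|s-m_t\|^2$ and $\Delta_t=\overline{\mathbb E}\|D_t\|^2$. We have

$$s_k-m_t=(1-\kappa)z+D-\kappa(\phi_k-u_k).$$

Hence (11), and Itô's formula applied to (10), give for almost every $t$

$$
e=\overline{\mathbb E}\|(1-\kappa)z+D\|^2+\kappa^2C',\qquad
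\dot\Delta=-2l\,\overline{\mathbb E}\big[D^T(z+D)\big]+l^2. \tag{17}
$$

Here $\Delta$ is absolutely continuous and $\Delta_0=\delta'$. Averaging Proposition 2 yields

$$\omega e\le\iota+(1+\omega)\kappa^2C'-\frac d{dt}(\nu\Delta)+\nu l^2. \tag{18}$$

To evaluate the constants, apply Proposition 2 to the scalars $z=\gamma\sqrt{V_t}$ and $D=(1-\gamma)\sqrt{V_t}$, for which $\alpha z=D$. With $C$ in place of $C'$, the expressions in (12) and (17) become

$$\iota^\circ=\frac{\gamma^2V^2}N=-\frac{\dot N}N,\qquad e^\circ=J_t,\qquad \Delta^\circ=(1-\gamma)^2V .$$

Also $\dot\Delta^\circ=-l^2$, so the second equation in (17) holds for these values. Therefore

$$\omega J_t=\iota^\circ+(1+\omega)\kappa^2C-\frac d{dt}(\nu\Delta^\circ)+\nu l^2. \tag{19}$$

By (5), $\int_0^1\iota^\circ dt=2I$. Moreover, $\Delta_0^\circ=\delta$ and $\nu_1=0$. Subtract (19) from (18), integrate, and use Proposition 1:

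$$
\int_0^1\omega_t(e_t-J_t)\,dt\le2(I'-I)+(C'-C)\int_0^1(1+\omega_t)\kappa_t^2\,dt+\nu_0(\delta'-\delta). \tag{20}
$$

Finally, (5) gives $J/J_t+J(1-t)=1$. The estimator in brackets in (8) thus has error

$$\frac J{J_t}(s_k-m_t)-J(W_1-W_t).$$

The Brownian increment is independent of the first term, so the risk of this estimator is

$$\frac{J^2}{J_t^2}e_t+J^2(1-t)=J+\frac{J^2}{J_t^2}(e_t-J_t).$$

Jensen's inequality in (8) now gives

$$\mathcal R\le J+\frac{J^2}\Omega\int_0^1\omega_t(e_t-J_t)\,dt. \tag{21}$$

Together with (20), this proves (16). ∎

### C. Minimax optimality

The *oracle risk* of a system is the least risk achievable by a defender who knows all its kernels and the attacker's action rule.

**Theorem 2.** *For every design and all $n,d$, there is an admissible linear Gaussian system with $C'=C$, $\delta'=\delta$ and $I'\le I+K/n$ whose oracle risk equals $\mathcal J(I,C,\delta)$. The constant $K$ depends only on the design.*

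*Proof.* If the design is not regular, first decrease $I$ until equality holds in (4). In either case we then have $J=\mathcal J$, and (5) applies. By taking independent copies, it suffices to treat $d=1$.

Let $g(x)=x$ and

$$x_1\sim\mathcal N(0,N_0),\qquad x_{k+1}=\sqrt{1+\beta}\,x_k,\qquad y_k=x_k+v_k .$$

Choose the precision of $v_1$ to be $1/C-1/N_0$, and that of each later $v_k$ to be $\beta/(C(1+\beta))$. The attacker's posterior variance is then $C$ at every step. It acquires $\frac12\log(N_0/C)$ nats at the first step and $I$ nats at each later step.

Put $\bar x_k=\mathbb E[x_k\mid a_{1:k-1}]$, and let the attacker choose

$$s_k=\bar x_k+(u_k-\bar x_k)/\gamma .$$

All variables are jointly Gaussian, and

$$x_k-\bar x_k=\gamma(s_k-\bar x_k)+(x_k-u_k). \tag{22}$$

The last term has variance $C$ and is independent of $(\mathcal F_k,\epsilon_k)$.

Suppose that $\operatorname{Var}(x_k\mid a_{1:k-1})=N_0$, as holds for $k=1$. By (22), $\operatorname{Var}(s_k\mid a_{1:k-1})=V_0$. Observing $a_k$ reduces this variance to $V_1$, so $\operatorname{Var}(x_k\mid a_{1:k})=N_1$. The next predicted variance is $(1+\beta)N_1=N_0$. These values therefore hold at every step, and

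$$\mathbb E(s_k-u_k)^2=(1-\gamma)^2V_0=\delta .$$

The state $x_k$ determines the whole trajectory. Given past actions, $x_k$ and $a_k$ are Gaussian observations of $s_k$ with independent noises and precisions $\gamma^2/C$ and $1$. Hence

$$\operatorname{Var}(s_k\mid x_{1:k},a_{1:k})=\big(1/V_0+\gamma^2/C+1\big)^{-1}=J_1=J .\qquad∎$$

**Corollary 1** (Exact minimax risk). *Fix $d$. Over all horizons and all admissible systems with profile at most $(I,C,\delta)$, the supremum of the oracle risk is $\mathcal J(I,C,\delta)$. The supremum of the risk of the filter in Section III is the same number.*

*Proof.* The oracle risk is at most the filter's risk, which is at most $\mathcal J$ by Theorem 1. Conversely, apply Theorem 2 with $I^-<I$. For large $n$, the resulting system belongs to the class and has oracle risk $\mathcal J(I^-,C,\delta)$. Let $I^-\uparrow I$ and use continuity. ∎

**Remark 4** (Value of knowing the attacker). Given the bounds on the profile, knowing the sensor and the forward filter does not improve the worst-case risk. The worst case ranges over the dynamics too. For a particular system, an oracle may do better than our filter.

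### D. Unknown profile

**Corollary 2.** *Suppose that $g$ and the actions $s_k$ are bounded by a fixed constant, and fix finitely many regular designs. For each $n$, there is one filter such that, on every admissible system,*

$$\mathcal R\le\mathcal J(I,C,\delta)+K/\sqrt n$$

*for every listed design that bounds the profile. Here $K$ depends only on the designs, $d$ and the bound.*

*Proof.* Run the listed filters in parallel. For each of them, define

$$Q_k=J+\frac{J^2}\Omega\int_0^1\omega_t\Big(\frac{\|s_k-m_t\|^2}d-J_t\Big)dt .$$

The derivation of (21), conditioned on $\mathcal H_k$, gives

$$\mathbb E\big[\|s_k-\hat s_k\|^2/d\mid\mathcal H_k\big]\le\mathbb E[Q_k\mid\mathcal H_k].$$

By (20), $n^{-1}\sum_k\mathbb EQ_k\le J$ whenever the design bounds the profile.

Obtain $\widetilde Q_k$ from $Q_k$ by replacing $\|s_k-m_t\|^2dt$ with

$$(\|a_k\|^2-d+\|m_t\|^2)\,dt-2m_t^TdA_t .$$

The defender can compute $\widetilde Q_k$, and it has the same conditional mean as $Q_k$. Its second moment is uniformly bounded, because $s,\phi,b$ are bounded and $c$ solves a linear equation with bounded input and Brownian noise.

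Let $\ell_k$ be the vector of these observable losses. Choose weights $\varpi_k$ on the simplex by projected gradient descent with step $n^{-1/2}$. For every vertex $\varpi$, the standard bound [16] is

$$\sum_k\ell_k^T(\varpi_k-\varpi)\le\sqrt n+\frac1{2\sqrt n}\sum_k\|\ell_k\|^2 .$$

Output the $\varpi_k$-weighted average of the estimates. Since $\varpi_k$ is $\mathcal H_k$-measurable, convexity and taking expectations finish the proof. ∎

## V. Example: Identical Sensors

The tracking experiment in [1] gives both agents the same observation function and noise covariance. We allow the defender's precision to be $\rho>0$ times the attacker's.

Let $y_k=h(x_k)+v_k$ with $v_k\sim\mathcal N(0,R)$. The action is the attacker's estimate of $h(x_k)$, such as $h(\hat x_k)$, observed with noise covariance $R/\rho$. After whitening, $g=\sqrt\rho\,R^{-1/2}h$. Thus $\mathcal R/\rho$ is the inverse error in units of the attacker's sensor noise.

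For any predictor $\hat y_{k|k-1}$ based on the attacker's past data, suppose that

$$\overline{\mathbb E}\,\big\|R^{-1/2}\big(h(x_k)-\hat y_{k|k-1}\big)\big\|^2\le P,\qquad P>0,$$

and put $\bar P=P/(1+P)$. The Kalman-type update $\hat y_{k|k-1}+\bar P(y_k-\hat y_{k|k-1})$ then has error at most $\bar P$ in the same units, with equality when the prediction error equals $P$.

**Corollary 3** (Golden-ratio law). *For every such admissible system with $\delta'\le\delta$, the design $\big(\tfrac12\log(1+P),\,\rho\bar P,\,\delta\big)$ gives*

$$
\sqrt{\mathcal R/\rho}\le\sqrt{r_\rho\bar P}+\sqrt{\delta/\rho},\qquad r_\rho=\frac2{1+\sqrt{1+4\rho}} .
$$

*In particular, for $\rho=1$ and a Bayes-optimal attacker,*

$$\mathcal R\le\frac{\sqrt5-1}2\,\bar P .$$

*For each $\rho$, no smaller constant than $r_\rho$ holds for all $P$, even for an oracle facing a Kalman filter.*

*Proof.* The Gaussian maximum-entropy bound and concavity of the logarithm give $I'\le\frac12\log(1+P)$. The update above shows that $C'\le\rho\bar P$. Theorem 1 therefore applies.

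For $\delta=0$, substitute $J=\rho r\bar P$ in (1) to obtain

$$r+\rho\bar P\,r+\rho(1-\bar P)r^2=1. \tag{23}$$

Thus $r<1$ and $r+\rho r^2\le1$, which gives $r\le r_\rho$.

For general $\delta$, put $\psi(w)=w\sqrt{(w^2+\beta)/(1-w^2)}$. Let $w^2$ and $w_0^2$ be the roots of (1) with excess errors $\delta$ and $0$. Since $\psi(w)/w$ is increasing and at least $w$,

$$\sqrt\delta\,w=\psi(w)-\psi(w_0)\ge(w-w_0)w .$$

Hence $w\le w_0+\sqrt\delta$. For a non-regular design, apply this at the smaller value of $\beta$ that gives equality in (4), and note that $w_0$ increases with $\beta$. This proves the upper bound.

For sharpness, work in whitened units. Take $g(x)=x$, $x_1\sim\mathcal N(0,\rho P)$, $x_{k+1}=\sqrt{1+P}\,x_k$, sensor variance $\rho$, and $s_k=u_k$. The attacker's error is $C=\rho\bar P$ at every step. As in Theorem 2, the variance $V=\operatorname{Var}(s_k\mid a_{1:k-1})$ follows the recursion

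$$V\mapsto PC+(1+P)\frac V{1+V}.$$

This map is increasing, concave, bounded and positive at zero. Its iterates therefore converge to its unique positive fixed point, which is $V_0$ by (5). The oracle error converges to $J=rC$, and (23) shows that $r\to r_\rho$ as $P\downarrow0$. ∎

Table I evaluates these formulas. No simulation is involved.

**Table I.** Guaranteed ratio $\mathcal R/(\rho\bar P)$ for $\bar P=0.01$ and $\delta=0$.

| $\rho$ | Memoryless estimator (6) | Minimax inverse filter | Universal bound $r_\rho$ |
|---|---|---|---|
| 1 | 0.990 | 0.617 | 0.618 |
| 10 | 0.909 | 0.267 | 0.270 |
| 100 | 0.500 | 0.091 | 0.095 |

## VI. Summary

The worst-case difficulty of inverse filtering is determined exactly by the attacker's information rate, Bayes error and excess error. A filter that tracks the defender's own state from the actions attains this limit without modeling the attacker's sensor or algorithm. For identical sensors, the limit gives a sharp golden-ratio advantage over the forward update. The guarantees concern time-averaged error in the action coordinates and the exact recursion (7). We have not analyzed the additional error of cubature or particle approximations to that recursion.
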